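\documentclass[preprint,12pt]{elsarticle}
\biboptions{numbers,sort&compress}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\begin{document}
\begin{frontmatter}
\title{Lower bounds for the aggregation of dependent estimators
and their attainment in normed spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
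\begin{abstract}
We determine how well finitely many arbitrarily dependent estimators can be
merged when the upper-tail means (expected shortfalls) of their errors are
unknown.
We first show that, in a nonzero finite-dimensional normed space, the
worst-case risk of every merging rule is at least the superadditive transform
of some self-dual Choquet integral.
In particular, Louart's bounds for the median and for the mean cannot be
lowered at one point without being violated at another.
We then prove a ball intersection theorem which achieves each of these
transforms in every finite-dimensional normed space, with no loss relative to
the real line.
A family of examples marks the limits of this statement.
When the output must stay in a closed convex parameter set, the largest loss,
over all such sets, norms and numbers of estimators, is exactly the factor
$9/8$.
When errors are measured through $q$th moments, $1\leq q<\infty$, the largest
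loss without constraint is exactly $2^{1-1/q}$.
\end{abstract}
\end{frontmatter}

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

Our starting point is Louart's aggregation inequality for upper-tail means
\cite{Louart}. Given a nonnegative random variable $Y$ with nonincreasing
tail quantile $\TT[Y]$, the Hardy average
\[
 \forall p\in(0,1]:\qquad
 \mathcal H(\TT[Y])(p)=\frac1p\int_0^p\TT[Y](u)\,du
\]
is the expected shortfall of $Y$ \cite{AcerbiTasche}. For a continuous,
nondecreasing and positively homogeneous $F:[0,\infty)^n\to[0,\infty)$, let
$F^\sharp$ be the smallest superadditive function above $F$ \cite{Greco}.
If $Y_1,\ldots,Y_n$ have upper-tail means $a_1,\ldots,a_n$, then that of
$F(Y_1,\ldots,Y_n)$ is at most $F^\sharp(a)$, and this is best possible for
the given $F$ \cite[Proposition~2.8 and Theorem~2.11]{Louart}.
Louart applies the inequality to the errors of three real estimators of one
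parameter. For their median and their mean, the resulting bounds are
\begin{equation}\label{eq:intro-two}
 \min\left\{a_{(1)}+a_{(2)},\frac{a_1+a_2+a_3}2\right\}
 \qquad\text{and}\qquad\frac{a_1+a_2+a_3}3,
\end{equation}
where $a_{(1)}\leq a_{(2)}\leq a_{(3)}$
\cite[Corollary~2.12 and Example~2.13]{Louart}. Neither procedure needs to
know $a$ or the dependence between the estimators, and neither bound is
always the smaller one. Sharpness for a fixed $F$ leaves two questions.
Can a different way of merging the estimators do better? And do the same
bounds remain available when the parameter is a vector or a matrix?

Our first result is a lower bound for all merging rules. A rule $A$ may be
randomized, and need not be monotone, symmetric or equivariant. Its risk
$R_A(a)$ is the largest upper-tail mean of its error, over all parameters
and all joint laws whose individual errors have upper-tail means at most
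$a_1,\ldots,a_n$ (Definition~\ref{def:rule}). When the parameter ranges over
an unbounded closed convex set in a finite-dimensional normed space,
Theorem~\ref{thm:choquet} produces a capacity $v$ on $\{1,\ldots,n\}$, with
$v(S)+v(S^c)=1$, whose Choquet integral $F_v$ satisfies
\begin{equation}\label{eq:intro-lower}
 \forall a\in(0,\infty)^n:\qquad R_A(a)\geq F_v^\sharp(a).
\end{equation}
Thus Louart's inequality, applied only to these integrals, already matches
every bound that any rule can have. Neither bound in \eqref{eq:intro-two}
can be uniformly improved, and their minimum cannot be achieved. Moreover,
for odd $n$, a rule that withstands any minority of poor estimators is no
better than the median at any $a$ (Corollary~\ref{cor:optimal}).
The proof combines Le Cam's two-point method \cite{LeCam} with the use of
rare large errors, as in \cite[Theorem~2.11]{Louart}. Admissible merging under
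arbitrary dependence was studied for e-values by Vovk and Wang
\cite{VovkWang}, and for p-values by Vovk, Wang and Wang \cite{VovkWangWang};
\eqref{eq:intro-lower} is a counterpart for point estimators.

Our second result is that \eqref{eq:intro-lower} is the only obstruction
when the parameter is unconstrained, whatever the norm. Let $B$ be an
infimum of linear forms with nonnegative coefficients, and let $\one_S$
denote the indicator vector of $S$. In any nonzero finite-dimensional normed
space $E$, Corollary~\ref{cor:attainable} gives
\begin{equation}\label{eq:intro-criterion}
 \exists A:\ R_A\leq B
 \quad\Longleftrightarrow\quad
 \forall S\subseteq\{1,\ldots,n\}:\ B(\one_S)+B(\one_{S^c})\geq1.
\end{equation}
It rests on a deterministic statement, Theorem~\ref{thm:balls}: under the
right-hand condition, any $x_1,\ldots,x_n\in E$ admit a point $y\in E$ with
\begin{equation}\label{eq:intro-balls}
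 \forall\theta\in E:\qquad
 \|y-\theta\|\leq B(\|x_1-\theta\|,\ldots,\|x_n-\theta\|).
\end{equation}
For a lattice norm, such as the Euclidean one, it suffices to merge each
coordinate separately. This argument does not apply to the operator or
trace norm of matrices. The balls in \eqref{eq:intro-balls} meet pairwise,
but pairwise intersecting balls in a normed space may have to be almost
doubled before they share a point \cite{Grunbaum}. The same factor $2$ is
lost when a scalar procedure is applied to every unit functional, as in
\cite[Section~3.2.2]{OliveiraResende}. We remove it by a symmetrization and
minimax argument, in the manner of Minty's treatment of Lipschitz and monotone
extensions \cite{Minty}.

The closest earlier results in general norms concern the robust aggregation
problem of Nemirovski and Yudin \cite{NemirovskiYudin}; see also
\cite{GROS}. There, all but $b<n/2$ of the inputs lie within an unknown
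distance $\delta$ of $\theta$, and one asks for an output within $C\delta$.
Minsker \cite[Lemma~2.1]{Minsker} obtained $C=2(n-b)/(n-2b)$ for the
geometric median in Banach spaces. Hsu and Sabato
\cite[Section~7]{HsuSabato} showed that in general metric spaces the best
constant is $3$ if the output must be an input, and $2$ otherwise. A special
case of \eqref{eq:intro-balls} gives $C=(n-b)/(n-2b)$ in every
finite-dimensional normed space, and this is optimal over such spaces when
$n/b$ is an integer at least $4$ (Proposition~\ref{prop:robust}).
Our rules come from an existence proof, and we do not give an efficient
algorithm for them.

Our third result shows where the absence of loss ends. We allow a closed
convex parameter set, in which the output must lie, and we measure an error
$Y$ by $\mathcal H(\TT[Y^q])(p)^{1/q}$ with $1\leq q<\infty$.
Theorem~\ref{thm:sharp} identifies the smallest factor by which a risk bound
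on the real line must be multiplied to remain achievable, uniformly in $n$,
the bound, the finite-dimensional normed space and the set:
\[
 \begin{array}{c|ccc}
  \text{parameter set}&q=1&1\leq q\leq2&2\leq q<\infty\\ \hline
  \text{whole space}&1&2^{1-1/q}&2^{1-1/q}\rule{0pt}{16pt}\\[6pt]
  \text{closed convex set}&\dfrac98&
  \dfrac{3q}{q+1}\left(\dfrac3{2q+2}\right)^{1/q}&2^{1-1/q}
 \end{array}
\]
So expected shortfall is the only member of this scale for which the norm
does not matter. Even for it, a single linear inequality on the parameter
can cost a factor arbitrarily close to $9/8$, while linear equations cost
nothing. The constant $9/8$ is also optimal for the mean error of a randomly
selected input in an arbitrary metric space
(Proposition~\ref{prop:metric}). A gap between constrained and unconstrained
outputs was found in a different problem, hypothesis selection in total
variation, by Bousquet, Kane and Moran \cite{BousquetKaneMoran}.

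\tableofcontents

\section{Lower bounds for merging rules}\label{sec:lower}

\subsection{Rules, risks and linked bounds}

Fix $n\geq1$, $0<p\leq1$ and $1\leq q<\infty$. We write
$[n]=\{1,\ldots,n\}$ and $\one=(1,\ldots,1)$, and all normed spaces are real.
For a random variable $Y\geq0$, define $\varrho(Y)\in[0,\infty]$ by
\begin{equation}\label{eq:dual}
 \varrho(Y)^q=\mathcal H(\TT[Y^q])(p)
 =\frac1p\sup_{\substack{0\leq\xi\leq1\\ \E\xi\leq p}}\E[\xi Y^q].
\end{equation}
The second equality is the classical dual formula for expected shortfall;
see \cite[Lemma~2.4]{Louart}. The constraint $\E\xi=p$ used there may be
relaxed because $Y\geq0$, and the formula is immediate if $p=1$ or
$\E Y^q=\infty$. For $p=1$, $\varrho$ is the $L^q$ norm.

We use three consequences of \eqref{eq:dual}. The choice $\xi=p$ gives
$\varrho(Y)\geq\E Y$. Next, for an event $D$,
\begin{equation}\label{eq:rare}
 \PP(D)\leq p\quad\Longrightarrow\quad
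 \varrho(Y)^q\geq\frac1p\E[Y^q\one_D],
\end{equation}
with equality when $Y$ vanishes outside $D$. Finally, for $w_i\geq0$ and
$Y_i\geq0$,
\begin{equation}\label{eq:sublinear}
 Y^q\leq\sum_iw_iY_i^q\quad\Longrightarrow\quad
 \varrho(Y)^q\leq\sum_iw_i\varrho(Y_i)^q.
\end{equation}

\begin{definition}[Merging rule and risk]\label{def:rule}
A \emph{parameter set} is a nonempty closed convex subset $K$ of a
finite-dimensional normed space $E$. A \emph{rule} on $K$ is a Markov kernel
$A$ from $K^n$ to $K$; its random output on the input $x$ is denoted by
$A(x)$. It is \emph{deterministic} if it is a Borel map. Its \emph{risk} at
$a\in(0,\infty)^n$ is
\[
 R_A(a)=\sup\bigl\{\varrho(\|A(X)-\theta\|):\quad
 \forall i\in[n]:\ \varrho(\|X_i-\theta\|)\leq a_i\bigr\},
\]
where $\theta$ ranges over $K$ and $X=(X_1,\ldots,X_n)$ over all random
elements of $K^n$.
\end{definition}
Inequalities involving a risk function are understood on $(0,\infty)^n$.

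\begin{definition}[Linked bound]\label{def:linked}
For $w\in[0,\infty)^n$, let $N_w(z)=(\sum_iw_i|z_i|^q)^{1/q}$, a seminorm on
$\R^n$. A \emph{$q$-bound} is a function
\[
 \forall a\in[0,\infty)^n:\qquad B(a)=\inf_{w\in W}N_w(a),
\]
where the \emph{weight set} $W\subseteq[0,\infty)^n$ is nonempty. It is
\emph{linked} if
\begin{equation}\label{eq:linked}
 \forall z\in[0,1]^n:\qquad B(z)+B(\one-z)\geq1.
\end{equation}
\end{definition}
For $q=1$, the left side of \eqref{eq:linked} is concave in $z$, so it is
enough to test the vertices $z=\one_S$. Exchanging two infima shows that
$B(a)=\inf_{\varepsilon>0}B(a+\varepsilon\one)$. Hence an inequality between
two $q$-bounds extends from $(0,\infty)^n$ to $[0,\infty)^n$.

\subsection{A two-point estimate}

Place the inputs on a segment, at relative positions $z_1,\ldots,z_n$. The
parameter could be either endpoint, and no output is close to both. This
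explains \eqref{eq:linked}. To turn it into a bound on the whole risk function,
we make the segment long and these configurations rare.

\begin{theorem}[Linked minorant of the risk]\label{thm:lower}
For every rule $A$ on an unbounded parameter set, there is a linked
$q$-bound $B$ such that $B\leq R_A$.
\end{theorem}
\begin{proof}
If $R_A\equiv\infty$, take $B(a)=a_1$. Suppose now that $R_A$ is finite
somewhere. An unbounded closed convex set in finite dimension contains a
half-line. After a translation, we may assume that $[0,\infty)e\subseteq K$
with $\|e\|=1$. For an integer $L\geq1$ and $z\in[0,1]^n$, put
\[
 x^L(z)=(Lz_1e,\ldots,Lz_ne),\qquad
 u_L(z)=\E\min\left\{1,\frac{\|A(x^L(z))\|}L\right\}.
\]
By the triangle inequality,
\begin{equation}\label{eq:twopoint}
 \begin{aligned}
 \E\|A(x^L(z))\|&\geq Lu_L(z),\\
 \E\|A(x^L(\one-z))-Le\|&\geq L\bigl(1-u_L(\one-z)\bigr).
 \end{aligned}
\end{equation}
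Let $h_L(z)=\frac12\bigl(u_L(z)+1-u_L(\one-z)\bigr)\in[0,1]$, and let $h$ be
the pointwise limit of $h_L$ along a free ultrafilter on the positive
integers. Then
\begin{equation}\label{eq:hdual}
 \forall z\in[0,1]^n:\qquad h(z)+h(\one-z)=1.
\end{equation}
Taking powers of vectors coordinatewise, define for $y\in[0,\infty)^n$
\[
 G(y)=\sup\left\{\sum_{k=1}^mt_kh(z^{(k)})^q:\quad
 \sum_{k=1}^mt_k(z^{(k)})^q\leq y\right\},
\]
where the supremum is over $m\geq1$, $t_k\geq0$ and $z^{(k)}\in[0,1]^n$.
We claim that
\begin{equation}\label{eq:Gbelow}
 \forall a\in(0,\infty)^n:\qquad G(a^q)\leq R_A(a)^q.
\end{equation}

Fix a family admissible for $y=a^q$, and take $L$ with $L^q\geq\sum_kt_k$.
Let the random index $J$ equal $k\in[m]$ with probability $pt_k/L^q$, and
$0$ otherwise. Set $z^{(0)}=0$, and note that $\PP(J\ne0)\leq p$. Consider
the two models
\[
 (\theta,X)=\bigl(0,x^L(z^{(J)})\bigr)
 \qquad\text{and}\qquad
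 (\theta,X)=\bigl(Le,x^L(\one-z^{(J)})\bigr).
\]
In both, $\|X_i-\theta\|=Lz_i^{(J)}$, so the equality case of
\eqref{eq:rare} gives
\[
 \varrho(\|X_i-\theta\|)^q=\sum_{k=1}^mt_k(z_i^{(k)})^q\leq a_i^q.
\]
Now apply \eqref{eq:rare} to the error of the rule, with $D=\{J\ne0\}$.
Jensen's inequality conditional on $J$ and \eqref{eq:twopoint} give, in the
two models respectively,
\[
 R_A(a)^q\geq\sum_kt_ku_L(z^{(k)})^q,\qquad
 R_A(a)^q\geq\sum_kt_k\bigl(1-u_L(\one-z^{(k)})\bigr)^q.
\]
Averaging and using convexity of the $q$th power, we obtain
$R_A(a)^q\geq\sum_kt_kh_L(z^{(k)})^q$. The limit in $L$, followed by the
supremum over the families, proves \eqref{eq:Gbelow}.

The function $G$ is nonnegative, nondecreasing, positively homogeneous and
superadditive. By \eqref{eq:Gbelow} it is finite at an interior point of the
orthant. It is therefore finite and concave on $[0,\infty)^n$. Let $w$ be a
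supergradient at some $y\in(0,\infty)^n$. Testing the supergradient
inequality at $0$ and $2y$ gives $G(y)=\langle w,y\rangle$. Consequently
$G\leq\langle w,\cdot\rangle$ on $[0,\infty)^n$, and $w\geq0$.

Let $B$ be the $q$-bound whose weight set consists of all these
supergradients. Then $B(a)^q\geq G(a^q)$ for all $a\geq0$, with equality on
$(0,\infty)^n$. The equality and \eqref{eq:Gbelow} give $B\leq R_A$. For
$z\in[0,1]^n$ we have $B(z)^q\geq G(z^q)\geq h(z)^q$, so $B$ is linked by
\eqref{eq:hdual}.
\end{proof}

\subsection{Choquet integrals, medians and trimmed means}
\label{subsec:choquet}

In this subsection $q=1$. A \emph{self-dual capacity} is a nondecreasing set
function $v$ on the subsets of $[n]$ with $v(\varnothing)=0$ and
$v(S)+v(S^c)=1$ for every $S$. Its Choquet integral is
\[
 \forall a\in[0,\infty)^n:\qquad
 F_v(a)=\int_0^\infty v(\{i:a_i>t\})\,dt.
\]
Let $W_v$ be the set of $w\in[0,\infty)^n$ such that
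$\langle w,\one_S\rangle\geq v(S)$ for every $S$. Then
\begin{equation}\label{eq:concaveintegral}
 F_v^\sharp(a)
 =\max\left\{\sum_St_Sv(S):\ t_S\geq0,\ \sum_St_S\one_S\leq a\right\}
 =\min_{w\in W_v}\langle w,a\rangle.
\end{equation}
This is Lehrer's concave integral \cite{Lehrer}; see also \cite{Greco}.
To check \eqref{eq:concaveintegral}, note that the maximum equals the minimum
by linear programming duality. Each $w\in W_v$ defines an additive majorant
of $F_v$, so $F_v^\sharp$ is at most the minimum. It is at least the maximum
because it is nonnegative and superadditive and $F_v(t\one_S)=tv(S)$.
In particular $F_v^\sharp(\one_S)\geq v(S)$, and $F_v^\sharp$ is a linked
$1$-bound.

\begin{theorem}[Choquet lower bound]\label{thm:choquet}
Let $q=1$. For every rule $A$ on an unbounded parameter set, there is a
self-dual capacity $v$ such that $F_v^\sharp\leq R_A$.
\end{theorem}
\begin{proof}
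Take $B$ from Theorem~\ref{thm:lower}, with weight set $W$, and put
\[
 v(S)=\frac12\Bigl(\min\{1,B(\one_S)\}+1-\min\{1,B(\one_{S^c})\}\Bigr).
\]
Since $B$ is nondecreasing, $B(0)=0$ and $B(\one)\geq1$, this is a self-dual
capacity. Condition \eqref{eq:linked} gives $v(S)\leq B(\one_S)$. Thus
$W\subseteq W_v$, and $F_v^\sharp\leq B$ by \eqref{eq:concaveintegral}.
\end{proof}

For an integer $0\leq b<n/2$, the self-dual capacity
\[
 v_b(S)=\min\left\{1,\frac{(|S|-b)_+}{n-2b}\right\}
\]
has as Choquet integral the trimmed mean, which discards the $b$ smallest and
$b$ largest values and averages the others. The next formula is proved in
Section~\ref{app:trimmed}.

\begin{proposition}[Superadditive transform of a trimmed mean]
\label{prop:trimmed}
Let $a\in[0,\infty)^n$ have ordered coordinates
$a_{(1)}\leq\cdots\leq a_{(n)}$. Then
\begin{equation}\label{eq:trimmed}
 F_{v_b}^\sharp(a)=B_b(a):=
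 \min_{n-b\leq k\leq n}\frac{a_{(1)}+\cdots+a_{(k)}}{k-b}.
\end{equation}
\end{proposition}
Here $B_0$ is the bound for the mean. For $n=2b+1$, $B_b$ is the median bound
of \cite[Proposition~2.6 and Corollary~2.12]{Louart}, where the formula is
traced to R\"uger and Morgenstern.

To measure the influence of $b$ poor estimators on a rule, set
\[
 \gamma_b(A)=\max_{|S|=b}\ \limsup_{t\to\infty}
 \frac{R_A(\one+t\one_S)}t.
\]

\begin{corollary}[Optimality of the median and mean bounds]
\label{cor:optimal}
Let $q=1$, let $A$ be a rule on an unbounded parameter set, and let
$0\leq b<n/2$.
\begin{enumerate}
\item[(i)] If $R_A\leq B_b$, then $R_A=B_b$.
\item[(ii)] If $n=2b+1$ and $\gamma_b(A)=0$, then $R_A\geq B_b$.
\item[(iii)] One always has
\begin{equation}\label{eq:tradeoff}
 R_A(\one)\geq\frac n{n-b}\bigl(1-\gamma_b(A)\bigr).
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
Let $v$ be given by Theorem~\ref{thm:choquet}. Observe that $v\leq v_b$
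implies $v=v_b$, because both capacities are self-dual.

In (i), the inequality $F_v^\sharp\leq B_b$ extends to the closed orthant.
Taking $k=n-b$ in \eqref{eq:trimmed} gives
\[
 v(S)\leq B_b(\one_S)\leq\frac{(|S|-b)_+}{n-2b}.
\]
As $v\leq1$, we obtain $v=v_b$, and hence $R_A\geq B_b$.

For $|S|=b$ we have $tv(S)\leq F_v^\sharp(\one+t\one_S)\leq R_A(\one+t\one_S)$,
so $v(S)\leq\gamma_b(A)$. In (ii), this makes $v$ vanish on all sets of size
at most $b$, and again $v=v_b$. For (iii), average the inequalities
$\langle w,\one_{S^c}\rangle\geq1-\gamma_b(A)$, valid for $w\in W_v$, over
all $S$ of size $b$. This gives
$\frac{n-b}n\langle w,\one\rangle\geq1-\gamma_b(A)$, and
\eqref{eq:concaveintegral} concludes.
\end{proof}
For instance, let $n=3$ and suppose that $R_A$ is at most $C$ times the
minimum of the two bounds in \eqref{eq:intro-two}. Then $\gamma_1(A)=0$ and
$R_A(\one)\leq C$, so $C\geq3/2$.

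\section{Attainment in normed spaces}\label{sec:upper}

We now construct rules with a prescribed linked bound. The constants that
appear are
\begin{equation}\label{eq:constants}
 \alpha_q=2^{1-1/q},\qquad
 \beta_q=\max_{1/2\leq t\leq1}t^{1/q}(3-2t).
\end{equation}
The value at $t=1/2$ is $\alpha_q$, so $\alpha_q\leq\beta_q$. The maximum is
reached at $t=3/(2q+2)$ if $q\leq2$, and at $t=1/2$ if $q\geq2$. In
particular $\alpha_1=1$ and $\beta_1=9/8$.

\subsection{Two auxiliary estimates}

The first lemma is the dual form of \eqref{eq:linked}.

\begin{lemma}[Common probability vector]\label{lem:common}
Let $W$ be a weight set of a linked $q$-bound, and let $w,w'\in W$, possibly
equal. There is a probability vector $c\in[0,1]^n$ such that
\begin{equation}\label{eq:common}
 \forall z\in\R^n:\qquad
 \langle c,z\rangle\leq\min\{N_w(z),N_{w'}(z)\}.
\end{equation}
\end{lemma}
\begin{proof}
The function $N(z)=\inf_{u\in\R^n}\{N_w(u)+N_{w'}(z-u)\}$ is a seminorm below
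both $N_w$ and $N_{w'}$. Truncating $u_i$ to $[0,1]$ increases neither
$|u_i|$ nor $|1-u_i|$, so \eqref{eq:linked} gives $N(\one)\geq1$. By the
Hahn--Banach theorem, some $\tilde c\in\R^n$ satisfies
$\langle\tilde c,\cdot\rangle\leq N$ and $\sum_i\tilde c_i\geq1$.
The seminorms $N_w$ and $N_{w'}$ are invariant under changes of signs, so
$(|\tilde c_i|)_i$ satisfies \eqref{eq:common}. Divide this vector by the sum
of its coordinates, which is at least $1$.
\end{proof}

The second lemma is the source of both constants in \eqref{eq:constants}.

\begin{lemma}[Mean plus absolute deviation]\label{lem:deviation}
Let $C\geq0$ be a random variable on a finite probability space. There are a
number $s\geq0$ and a random variable $V\geq0$ on that space such that
\begin{equation}\label{eq:deviation}
 \E C+\E|C-s|\leq\E[CV],\qquad \|V\|_{L^q}\leq\alpha_q.
\end{equation}
If $\alpha_q$ is replaced by $\beta_q$, one can also require $s\leq\E C$.
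\end{lemma}
\begin{proof}
Let $\mu\geq0$ be a median of $C$. Then
$|\PP(C>\mu)-\PP(C<\mu)|\leq\PP(C=\mu)$. Hence there is a random variable
$\sigma$ with values in $[-1,1]$ and mean zero which equals the sign of
$C-\mu$ on $\{C\ne\mu\}$. It satisfies $\E|C-\mu|=\E[\sigma C]$. Take $s=\mu$
and $V=1+\sigma$. Since $0\leq V\leq2$ and $\E V=1$, we have
$\E V^q\leq2^{q-1}$, which proves \eqref{eq:deviation}.

If $\mu\leq\E C$, the same choice proves the second assertion. Otherwise take
$s=\E C$. The event $D=\{C>s\}$ has probability $t\geq1/2$, and
$\E|C-s|=2\E[(C-s)\one_D]$. Therefore
\[
 \E C+\E|C-s|=2\E[C\one_D]-(2t-1)\E C\leq(3-2t)\E[C\one_D].
\]
The variable $V=(3-2t)\one_D$ has $L^q$ norm $t^{1/q}(3-2t)\leq\beta_q$.
\end{proof}

\subsection{A ball intersection theorem}

We use the convex alternative of Fan, Glicksberg and Hoffman \cite{FGH}: if
$\phi_1,\ldots,\phi_m$ are real convex functions on a convex set and no point
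makes all of them negative, then some convex combination of them is
nonnegative on the whole set.

The following theorem covers every parameter set of
Definition~\ref{def:rule}, and also applies in infinite dimension.

\begin{theorem}[Common point of linked balls]\label{thm:balls}
Let $B$ be a linked $q$-bound, let $K$ be a weak$^*$-closed convex subset of
a dual Banach space $E$, and let $x_1,\ldots,x_n\in K$. There is $y\in K$
such that
\begin{equation}\label{eq:balls}
 \forall\theta\in K:\qquad
 \|y-\theta\|\leq\kappa\,B(\|x_1-\theta\|,\ldots,\|x_n-\theta\|),
\end{equation}
with $\kappa=\beta_q$. If $K=E$, one can take $\kappa=\alpha_q$, and if
$K=E=\R$, one can take $\kappa=1$.
\end{theorem}
\begin{proof}
Let $W$ be a weight set of $B$ and write $r(\theta)=(\|x_i-\theta\|)_{i}$.
We need a point of $K$ in all the closed balls with center $\theta\in K$ and
radius $\kappa N_w(r(\theta))$, $w\in W$. Already for $\kappa=1$, any two of
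them meet: if $c$ satisfies \eqref{eq:common} for their weights, both contain
$\sum_ic_ix_i$. Pairwise intersecting compact intervals have a common point,
which settles the case $K=E=\R$.

In the other two cases, weak$^*$ compactness of closed balls reduces the
problem to finitely many balls, with radii enlarged by an arbitrary
$\varepsilon>0$. Let these correspond to $(\theta_j,w^j)\in K\times W$,
$j\in[m]$, and put $r^j=r(\theta_j)$. Apply the convex alternative on $K$ to
\[
 \phi_j(y)=\|y-\theta_j\|-\kappa N_{w^j}(r^j)-\varepsilon.
\]
It then suffices to find, for each probability vector $\lambda$ on $[m]$, a
point $y\in K$ with
\begin{equation}\label{eq:averaged}
 \sum_k\lambda_k\|y-\theta_k\|\leq\kappa\sum_j\lambda_jN_{w^j}(r^j).
\end{equation}

For $j,k\in[m]$, choose $c^{jk}=c^{kj}$ by applying Lemma~\ref{lem:common}
to $w^j$ and $w^k$. Given vectors $s^j\in[0,\infty)^n$, to be chosen below,
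set
\[
 y_j=\theta_j+\sum_is^j_i(x_i-\theta_j),\qquad y=\sum_j\lambda_jy_j.
\]
Because the coordinates of $c^{jk}$ sum to $1$,
\begin{equation}\label{eq:identity}
 y_j-\theta_k
 =\sum_ic^{jk}_i(x_i-\theta_k)+\sum_i(s^j_i-c^{jk}_i)(x_i-\theta_j).
\end{equation}
Take norms and average with the weights $\lambda_j\lambda_k$. By symmetry of
$c^{jk}$, the indices $j$ and $k$ may be exchanged in the first sum. We get
\begin{equation}\label{eq:symmetrized}
 \begin{aligned}
 \sum_k\lambda_k\|y-\theta_k\|
 &\leq\sum_{j,k}\lambda_j\lambda_k\sum_i
   \bigl(c^{jk}_ir^k_i+|c^{jk}_i-s^j_i|\,r^j_i\bigr)\\
 &=\sum_j\lambda_j\sum_ir^j_i\bigl(\E C^j_i+\E|C^j_i-s^j_i|\bigr),
 \end{aligned}
\end{equation}
where $C^j_i$ is the random variable $k\mapsto c^{jk}_i$ on the probability
space $([m],\lambda)$.

Choose $s^j_i$ and $V^j_i$ by applying Lemma~\ref{lem:deviation} to $C^j_i$.
If $K=E$, use its first assertion. Otherwise use the second one. In that case
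$\sum_is^j_i\leq\sum_i\E C^j_i=1$, so $y_j$ is a convex combination of
$\theta_j,x_1,\ldots,x_n$. In both cases $y\in K$ and
$\|V^j_i\|_{L^q}\leq\kappa$.

For fixed $j$, every value of the random vector $(C^j_i)_i$ defines a linear
form below $N_{w^j}$, by \eqref{eq:common}. Hence the inner sum in the last
line of \eqref{eq:symmetrized} is at most
\[
 \begin{aligned}
 \E\sum_iC^j_iV^j_ir^j_i
 &\leq\E\Bigl[\Bigl(\sum_iw^j_i(V^j_ir^j_i)^q\Bigr)^{1/q}\Bigr]\\
 &\leq\Bigl(\sum_iw^j_i(r^j_i)^q\,\E[(V^j_i)^q]\Bigr)^{1/q}
 \leq\kappa N_{w^j}(r^j),
 \end{aligned}
\]
where the middle step is Jensen's inequality. This proves
\eqref{eq:averaged}.
\end{proof}

\begin{proposition}[Rules with a prescribed bound]\label{prop:rule}
Let $B$ be a linked $q$-bound, let $K\subseteq E$ be a parameter set, and let
$\kappa$ be as in Theorem~\ref{thm:balls}. There is a deterministic rule $A$
on $K$, not depending on $p$, such that $y=A(x)$ satisfies \eqref{eq:balls}
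for every $x\in K^n$. Its risk satisfies $R_A\leq\kappa B$.
\end{proposition}
\begin{proof}
Let $\Gamma(x)$ be the nonempty set of $y\in K$ satisfying \eqref{eq:balls}.
The graph of $\Gamma$ is defined by one closed condition for each
$(\theta,w)\in K\times W$, so it is closed. Thus the set of $x$ for which
$\Gamma(x)$ meets a given compact set is closed. Open subsets of $E$ are
$\sigma$-compact, so the set of $x$ for which $\Gamma(x)$ meets a given open
set is Borel. A map with nonempty closed values in a Polish space and with
this property has a Borel selection \cite{KRN}; call it $A$. For each
$w\in W$,
\[
 \|A(X)-\theta\|^q\leq\kappa^q\sum_iw_i\|X_i-\theta\|^q.
\]
By \eqref{eq:sublinear}, $R_A\leq\kappa N_w$. Take the infimum over $w$.
\end{proof}

\begin{corollary}[Achievable bounds for upper-tail means]
\label{cor:attainable}
Let $q=1$, let $E\ne\{0\}$ be a finite-dimensional normed space, and let
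$R:(0,\infty)^n\to[0,\infty]$. The following are equivalent:
\begin{enumerate}
\item[(i)] some rule $A$ on $E$ satisfies $R_A\leq R$;
\item[(ii)] some deterministic rule $A$ on $E$ satisfies $R_A\leq R$;
\item[(iii)] some self-dual capacity $v$ satisfies $F_v^\sharp\leq R$.
\end{enumerate}
In particular, these properties depend neither on $E$ nor on $p$. If $R$ is
the restriction of a $1$-bound $B$, they hold if and only if
$B(\one_S)+B(\one_{S^c})\geq1$ for every $S\subseteq[n]$.
\end{corollary}
\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by
Theorem~\ref{thm:choquet}. Since $F_v^\sharp$ is linked and $\alpha_1=1$,
Proposition~\ref{prop:rule} shows that (iii) implies (ii). It also gives (ii)
for any linked $1$-bound $B$. Conversely, $F_v^\sharp\leq B$ extends to the
closed orthant, and then $B$ is linked.
\end{proof}

\begin{remark}[Equality in \eqref{eq:tradeoff}]
Let $q=1$, $1\leq b<n/2$ and $0\leq\gamma\leq b/n$, and put
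$\eta=\gamma n/b$. The function $(1-\eta)B_b+\eta B_0$ is a linked $1$-bound.
A rule on $E\ne\{0\}$ achieving it satisfies $\gamma_b(A)\leq\gamma$ and
\[
 R_A(\one)\leq(1-\eta)\frac n{n-b}+\eta=\frac n{n-b}(1-\gamma).
\]
By \eqref{eq:tradeoff}, both inequalities are equalities.
\end{remark}

\subsection{Application to robust aggregation}

The bound $B_b$ yields an analogue of the trimmed mean for an arbitrary norm.

\begin{proposition}[Trimmed means in normed spaces]\label{prop:robust}
Let $0\leq b<n/2$. Every finite-dimensional normed space $E$ admits a Borel
map $A:E^n\to E$ such that, for all $x\in E^n$, $\theta\in E$ and
$I\subseteq[n]$ with $|I|\geq n-b$,
\begin{equation}\label{eq:robustsum}
 \|A(x)-\theta\|\leq\frac1{|I|-b}\sum_{i\in I}\|x_i-\theta\|.
\end{equation}
In particular, if at least $n-b$ of the $x_i$ lie within distance $\delta$
of $\theta$, then
\begin{equation}\label{eq:robustmax}
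 \|A(x)-\theta\|\leq\frac{n-b}{n-2b}\,\delta.
\end{equation}
If $n=mb$ for an integer $m\geq4$, there is a space $E$ of dimension $m-1$ in
which no map satisfies \eqref{eq:robustmax} with a smaller constant.
\end{proposition}
\begin{proof}
For \eqref{eq:robustsum}, apply Proposition~\ref{prop:rule} to $B_b$ with
$q=1$ and $K=E$. The choice $|I|=n-b$ gives \eqref{eq:robustmax}.

For the last assertion, let $E=\{z\in\ell_\infty^m:\sum_jz_j=0\}$ and
$\theta_j=me_j-\one$, where $e_1,\ldots,e_m$ is the canonical basis. Use as
inputs $b$ copies of each of $-\theta_1,\ldots,-\theta_m$. For $i\ne j$,
\[
 \|\theta_i+\theta_j\|=\max\{m-2,2\}=m-2.
\]
Thus each $\theta_j$ has $n-b$ inputs within distance $m-2$. Any $y\in E$ has
a coordinate $y_j\leq0$, and then $\|y-\theta_j\|\geq m-1$. Finally,
$(m-1)/(m-2)=(n-b)/(n-2b)$.
\end{proof}

\section{Convex constraints and higher moments}\label{sec:sharp}

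\subsection{Sharpness results}

In the unconstrained case of Theorem~\ref{thm:balls}, the coefficients
$s^j_i$ may sum to more than $1$. A small example shows that leaving the convex
hull of the inputs can be necessary.

\begin{example}[A trimmed mean outside the convex hull]\label{ex:five}
Let $q=1$, $n=5$ and $b=1$. In $\ell_\infty^5$, the half-space
$K=\{z:\sum_jz_j\leq3\}$ contains the inputs $x_i=\one-2e_i$ and the
parameters $\theta_j=2e_j$. The distances from $\theta_j$ to the inputs are
$1,1,1,1,3$ in some order, and $B_1(1,1,1,1,3)=4/3$. However,
\[
 \forall y\in K:\qquad
 \frac15\sum_j\|y-\theta_j\|\geq\frac15\sum_j(2-y_j)\geq\frac75>\frac43.
\]
Hence no rule on $K$ achieves $B_1$. Every map on $\ell_\infty^5$ satisfying
\eqref{eq:robustsum} sends these five inputs outside their convex hull.
\end{example}

A larger construction of the same kind matches both constants in
\eqref{eq:constants}.

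\begin{theorem}[Exact loss relative to the real line]\label{thm:sharp}
Let $0<p\leq1$ and $1\leq q<\infty$.
\begin{enumerate}
\item[(i)] For every $n$, every rule $A$ on $\R$ and every parameter set
$K\subseteq E$, there is a deterministic rule $A'$ on $K$ with
$R_{A'}\leq\beta_qR_A$. If $K=E$, then $\beta_q$ may be replaced by
$\alpha_q$.
\item[(ii)] For every $0<\kappa<\beta_q$, there are integers $n,m$, a rule
$A$ on $\R$ and a closed half-space $K\subseteq\ell_\infty^m$ such that no
rule $A'$ on $K$ satisfies $R_{A'}\leq\kappa R_A$.
\item[(iii)] For every $0<\kappa<\alpha_q$, the same conclusion holds with
$K=E$ a linear hyperplane of $\ell_\infty^m$.
\end{enumerate}
\end{theorem}
The lower bounds allow $A'$ to be randomized. Their proof uses only constant
inputs, so the loss is not caused by dependence between the estimators.

\begin{proof}
For (i), take a linked $q$-bound below $R_A$ from Theorem~\ref{thm:lower} and
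apply Proposition~\ref{prop:rule}.

For (ii), let $m\geq4$ and $m/2\leq k<m$ be integers, and put $t=k/m$. Index
the estimators by the $k$-element subsets $S$ of $[m]$, so that
$n=\binom mk$. For $j\in[m]$, define
\[
 w^j_S=\binom{m-2}{k-2}^{-1}\one_{\{j\in S\}},\qquad
 B=\min_{j\in[m]}N_{w^j}.
\]
Given $j,l\in[m]$, possibly equal, choose a two-element set containing both.
Let $c$ be the uniform probability vector on the $\binom{m-2}{k-2}$ indices
$S$ containing this set. Then $c\leq w^j$ and $c\leq w^l$, so
\[
 \forall z\in[0,1]^n:\qquad
 N_{w^j}(z)+N_{w^l}(\one-z)\geq N_c(z)+N_c(\one-z)\geq N_c(\one)=1.
\]
Thus $B$ is linked, and Proposition~\ref{prop:rule} gives a rule $A$ on $\R$
with $R_A\leq B$.

In $\ell_\infty^m$, set
\[
 K=\Bigl\{z:\frac1m\sum_jz_j\leq2t-1\Bigr\},\qquad
 x_S=2\cdot\one_S-\one,\qquad
 \theta_j=2e_j-\frac2m\one.
\]
The coordinates of $x_S$ have mean $2t-1\geq0$, and those of $\theta_j$ have
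mean $0$. All these points therefore lie in $K$. Put
$a^j_S=\|x_S-\theta_j\|$, which is positive. If $j\in S$, every coordinate of
$x_S-\theta_j$ equals $\pm1+2/m$. Since
$\sum_Sw^j_S=\binom{m-1}{k-1}/\binom{m-2}{k-2}=(m-1)/(k-1)$, we obtain
\begin{equation}\label{eq:exampleupper}
 \forall j\in[m]:\qquad
 B(a^j)\leq N_{w^j}(a^j)
 \leq\Bigl(1+\frac2m\Bigr)\Bigl(\frac{m-1}{k-1}\Bigr)^{1/q}.
\end{equation}
On the other hand, keeping only the $j$th coordinate of $\theta_j-y$ gives
\begin{equation}\label{eq:examplelower}
 \forall y\in K:\qquad
 \frac1m\sum_j\|y-\theta_j\|
 \geq\frac1m\sum_j\Bigl(2-\frac2m-y_j\Bigr)\geq3-2t-\frac2m.
\end{equation}

Let $A'$ be any rule on $K$, and give it the constant input $x=(x_S)_S$.
Taking expectations in \eqref{eq:examplelower}, we find an index $j$ with
\[
 R_{A'}(a^j)\geq\E\|A'(x)-\theta_j\|\geq3-2t-\frac2m.
\]
If $R_{A'}\leq\kappa R_A$, this and \eqref{eq:exampleupper} force
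\begin{equation}\label{eq:ratio}
 \kappa\geq\frac{3-2t-2/m}{1+2/m}\Bigl(\frac{k-1}{m-1}\Bigr)^{1/q}.
\end{equation}
Let $t_*\in[1/2,3/4]$ be the maximizer in \eqref{eq:constants}, and take
$k=\lceil t_*m\rceil$. The right side of \eqref{eq:ratio} tends to $\beta_q$
as $m\to\infty$, which proves (ii).

For (iii), take $m$ even and $k=m/2$. All the points $x_S$ and $\theta_j$ then
lie in $E=\{z:\sum_jz_j=0\}$, and \eqref{eq:examplelower} holds for every
$y\in E$. Hence \eqref{eq:ratio} applies to rules on $E$. Its right side now
tends to $2\cdot2^{-1/q}=\alpha_q$.
\end{proof}
The theorem gives the worst case over all bounds and spaces. It does not
determine the loss for a particular bound, such as $B_b$ on convex sets.

\subsection{Application to metric spaces}

Without a linear structure, one can still select an input at random. For the
mean error, this costs no more in the worst case than a convex constraint.

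\begin{proposition}[Random selection]\label{prop:metric}
Let $B$ be a linked $1$-bound and let $x_1,\ldots,x_n$ be points of a metric
space $(M,d)$. There is a probability vector $P\in[0,1]^n$ such that
\begin{equation}\label{eq:metric}
 \forall\theta\in M:\qquad
 \sum_iP_i\,d(x_i,\theta)
 \leq\frac98\,B\bigl(d(x_1,\theta),\ldots,d(x_n,\theta)\bigr).
\end{equation}
No constant smaller than $9/8$ is valid for all $n$, $B$ and $M$.
\end{proposition}
\begin{proof}
We use the notation of the proof of Theorem~\ref{thm:balls}, now with
$r^j_i=d(x_i,\theta_j)$. By compactness of the simplex and the convex
alternative, it suffices to treat finitely many pairs $(\theta_j,w^j)$ and to
find, for each $\lambda$, a probability vector $P$ with
\[
 \sum_k\lambda_k\langle P,r^k\rangle
 \leq\frac98\sum_j\lambda_j\langle w^j,r^j\rangle.
\]
Take $s^j_i=\E C^j_i$ and $P=\sum_j\lambda_js^j$. The coordinates of
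$s^j-c^{jk}$ sum to zero, and $|r^k_i-d(\theta_j,\theta_k)|\leq r^j_i$.
Therefore
\[
 \langle s^j,r^k\rangle
 \leq\langle c^{jk},r^k\rangle+\sum_i|c^{jk}_i-s^j_i|\,r^j_i.
\]
Averaging as in \eqref{eq:symmetrized} yields
\[
 \sum_k\lambda_k\langle P,r^k\rangle
 \leq\sum_j\lambda_j\sum_ir^j_i\bigl(\E C^j_i+\E|C^j_i-\E C^j_i|\bigr).
\]
For $q=1$, \eqref{eq:common} gives $0\leq C^j_i\leq w^j_i$. Write
$\E C^j_i=tw^j_i$ with $0\leq t\leq1$. Bounding the convex function
$u\mapsto|u-tw^j_i|$ by its chord on $[0,w^j_i]$ gives
$\E|C^j_i-\E C^j_i|\leq2t(1-t)w^j_i$. The bracket above is thus at most
$t(3-2t)w^j_i\leq\frac98w^j_i$, which proves \eqref{eq:metric}.

For optimality, let $M$ be the half-space $K$ in the proof of
Theorem~\ref{thm:sharp}(ii), with $q=1$ and the same bound and inputs. Average
\eqref{eq:examplelower} over $y=x_S$ with weights $P_S$. Together with
\eqref{eq:exampleupper}, this shows that any valid constant satisfies
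\eqref{eq:ratio}, and is therefore at least $\beta_1=9/8$.
\end{proof}

\appendix
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}
\section{Additional proofs}

\subsection{Proof of the trimmed-mean formula}\label{app:trimmed}

\begin{proof}[Proof of Proposition~\ref{prop:trimmed}]
We compute the minimum in \eqref{eq:concaveintegral}, writing $v_b(s)$ for
the value of $v_b$ on sets of size $s$.

Let $|I|=k\geq n-b$ and $w=\one_I/(k-b)$. For $|S|=s$,
\[
 \langle w,\one_S\rangle\geq\frac{(s-n+k)_+}{k-b}
 =\left(1-\frac{n-b-s}{k-b}\right)_+.
\]
This is at least $1$ if $s\geq n-b$. If $s\leq n-b$, it is at least
$(s-b)_+/(n-2b)$, because $k-b\geq n-2b$. Thus $w\in W_{v_b}$, and
$F_{v_b}^\sharp\leq B_b$.

Conversely, let $w\in W_{v_b}$, and let $g(s)$ be the sum of its $s$ smallest
coordinates. The sequence $g(0),\ldots,g(n)$ is convex, with $g(0)=0$ and
$g\geq v_b$. Put $\sigma=g(n-b)-g(n-b-1)$. Convexity and $g(n-b)\geq1$ give
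\begin{equation}\label{eq:tangent}
 \forall s\in\{0,\ldots,n\}:\qquad g(s)\geq1+\sigma(s-n+b).
\end{equation}
At $s=0$ this shows that $\sigma\geq1/(n-b)$. Set
\[
 \tau=\min\left\{\sigma,\frac1{n-2b}\right\},\qquad
 g_\tau(s)=\bigl(1+\tau(s-n+b)\bigr)_+.
\]
Then $g\geq g_\tau$. Indeed, this follows from \eqref{eq:tangent} and
$g\geq0$ if $\tau=\sigma$ or $s\geq n-b$; in the remaining case
$g_\tau(s)=v_b(s)$.

Relabel the coordinates so that $a_1\geq\cdots\geq a_n$, and set
$a_{n+1}=0$. Summation by parts gives
\[
 \langle w,a\rangle=\sum_{s=1}^n(a_s-a_{s+1})\sum_{i\leq s}w_i
 \geq\sum_{s=1}^n(a_s-a_{s+1})g_\tau(s).
\]
As a function of $\tau$, the last sum is continuous, and affine between
consecutive reciprocals of positive integers. Its minimum over
$[1/(n-b),1/(n-2b)]$ is therefore reached at $\tau=1/(k-b)$ for an integer
$k$ with $n-b\leq k\leq n$. At such a point
$g_\tau(s)=(s-n+k)_+/(k-b)$, and the sum equals
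$(a_{n-k+1}+\cdots+a_n)/(k-b)$. Hence $\langle w,a\rangle\geq B_b(a)$.
\end{proof}

\end{document}
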